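# Exact Euclidean Minimum Spanning Trees and Intrinsic Dimension: Near-Linear Time for Regular Data of Codimension at Most One, and Conditional Hardness Beyond

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based algorithms for the Euclidean minimum spanning tree (EMST) are commonly expected to be fast when the data have low intrinsic dimension. We show that, for worst-case exact computation in a fixed ambient dimension $d$, the dependence runs the other way. Call a set of $N$ points *δ-regular* if the number of points within distance $r$ of each of its points grows like $r^\delta$. We give a deterministic dual-tree algorithm that computes the exact EMST of every such set in $O(N\log^2N)$ time if $\delta\ge d-1$, and in $O(N^{(d-1)/\delta}\log N)$ time otherwise.

The threshold $d-1$ is conditionally sharp. For $1\le\delta<d-1$ there is no almost-linear algorithm when $d\ge8$, assuming the usual conjecture on Hopcroft's problem for integer inputs. The same holds for every $d\ge4$, assuming that Hopcroft's problem remains polynomially superlinear when instances are solved in batches. We also reduce Hopcroft's problem, with arbitrarily small loss in the exponent, to the EMST of four-dimensional sets with bounded expansion constant. Under the usual conjecture, the exponent of the EMST problem in $\mathbb R^4$ is therefore exactly $4/3$.

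## 1. INTRODUCTION

We study which data sets allow the exact Euclidean minimum spanning tree to be computed in near-linear time. The input is a set $S$ of $N$ points in $\mathbb R^d$, and the output is a shortest tree on $S$. This tree encodes the whole single-linkage hierarchy, including the friends-of-friends clusterings of astronomy. The best published general bound is $O(N^{4/3})$ in four dimensions and approaches $N^2$ as $d$ grows [6]. In practice, algorithms that traverse two space-partitioning trees together handle millions of points.

**Adaptive Analysis.** March, Ram and Gray [20] sought to explain this gap through properties of the input. They bounded the running time of their dual-tree Borůvka algorithm using the expansion constant, a measure of intrinsic dimension, and two further constants defined from the Borůvka clusters. They also argued informally that the expansion constant cannot suffice on its own. This leaves two questions. Is that a limitation of every algorithm? Is there any condition on the growth of balls that guarantees near-linear time, however the clusters are shaped and placed?

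**Our Contribution.** We answer both questions, with lower bounds that rest on hypotheses about Hopcroft's point–line incidence problem. Throughout, $d$ and $\delta$ are constants. We show:

- **A near-linear exact algorithm in every fixed dimension** (Theorem 5.1). For δ-regular sets it takes $O(N\log N)$ time if $\delta>d-1$, $O(N\log^2N)$ time if $\delta=d-1$, and $O(N^{(d-1)/\delta}\log N)$ time if $\delta<d-1$. No randomness, smoothness or connectedness is assumed.

- **A conditionally tight lower bound in four dimensions** (Theorem 6.3). If Hopcroft's problem on integer inputs needs $n^{4/3-o(1)}$ time, then no algorithm computes the EMST in $\mathbb R^4$ in time $f(c)N^{4/3-\varepsilon}$. Here $c$ is the expansion constant, $f$ is any function and $\varepsilon>0$. Earlier reductions from Hopcroft's problem needed five dimensions, even without a bound on $c$.

- **A conditionally sharp threshold** (Theorem 6.5). Assume the batch hypothesis of Section 6, and let $1\le\delta\le d$. Combined with known algorithms for $d\le3$, our results show that δ-regular sets in $\mathbb R^d$ admit an almost-linear EMST algorithm **if and only if $d\le3$ or $\delta\ge d-1$**. For $d\ge8$, the usual Hopcroft conjecture can replace the batch hypothesis.

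- **Asymptotic optimality of the exponent** (Theorem 6.7). Under the Strong Exponential Time Hypothesis (SETH), the best exponent tends to $\min\{2,1/\theta\}$ as $d\to\infty$ with $\delta$ an integer and $\delta/d\to\theta\in(0,1)$. The better of our algorithm and brute force attains this limit.

**Paper Outline.** Section 2 reviews earlier work, and Section 3 defines the properties of the data that we use. Section 4 gives the algorithm and Section 5 its analysis. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. RELATED WORK

**Euclidean MST Algorithms.** The planar problem takes $O(N\log N)$ time [23]. In higher dimensions the EMST reduces to the bichromatic closest pair (BCP) problem [1, 4]. Range searching then gives expected time $O(N^{2-2/(\lceil d/2\rceil+1)})$ [6]. Cheng, Mo and Ding [8] recently obtained $O(N\log^{25}N)$ expected time in $\mathbb R^3$. Our four-dimensional lower bound indicates that their theorem cannot be extended by even one dimension.

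**Dual-Tree Methods.** The dual-tree framework is due to Gray and Moore [17] and was applied to the EMST in [20]. Elkin and Kurlin [11] report gaps in several runtime proofs for cover trees, including the one in [20]. We use none of those proofs. Our outer loop is the well-separated pair reduction of Callahan and Kosaraju [4]. What we change is the bound used to prune pairs of nodes.

**Restricted Inputs.** Nearly linear expected time is known for uniform points in a cube [9] or a ball [10]. Other results bound the size of the Delaunay triangulation, which contains the EMST. Erickson [14] proved a linear bound for dense sets in $\mathbb R^3$. The result closest to our upper bound is that of Amenta, Attali and Devillers [2]. They proved size $O(N^{(d-1)/p})$, later sharpened, for evenly spread samples of a fixed $p$-dimensional polyhedron. This does not extend to regular sets: an evenly spread sample of a cylinder can have $\Omega(N^{3/2})$ Delaunay edges [14].

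For *approximate* spanning trees, near-linear time is known in fixed dimension [3] and in doubling metrics [18]. There, and for the problems studied in [24], low intrinsic dimension helps.

**Lower Bounds.** Erickson proved an $\Omega(n^{4/3})$ bound for Hopcroft's problem in a restricted model [13]. By squaring the incidence relation, he also reduced the problem to halfspace emptiness in $\mathbb R^5$ [12]. This gives hardness of BCP for $d\ge5$; see [16, 8]. Saha, Xu and Ye [22] showed that, under SETH, the exponent of BCP tends to 2 as the dimension grows.

**Borrowed Ideas.** Our counting lemma is an approximate form of Minty's parametrization of monotone sets [21]. Discarding a mixed second-order term on a pair of boxes is familiar from butterfly algorithms [5]. Our reductions use Erickson's squaring, Lenz's configuration of orthogonal circles, and a padding step in the spirit of the doubling measures of [25]. Our "needle pairs" have the shape of the crossed chains of [8], and the quartic term that we exploit appears there as an error tolerance.

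## 3. PROPERTIES OF THE DATA

Write $B_S(p,r)=\{q\in S:|p-q|\le r\}$. All three properties below depend only on the sizes of these balls.

**Expansion Constant.** The first, due to Karger and Ruhl [19], limits how quickly balls grow.

**Definition 1.** The *expansion constant* of $S$ is the least $c\ge2$ such that $|B_S(p,2r)|\le c\,|B_S(p,r)|$ for all $p\in S$ and $r>0$.

**Growth Constant.** Our algorithm needs the opposite inequality.

**Definition 2.** For $\delta>0$, the *growth constant* $g_\delta$ of $S$ is the least $g$ such that
$$|B_S(p,r)|\le g\cdot\max\{1,\ (r/R)^\delta\,|B_S(p,R)|\}$$
for all $p\in S$ and $0<r\le R\le\operatorname{diam}S$.

**Regular Sets.** Both constants are bounded for sets with a well-defined dimension, in the sense of Ahlfors.

**Definition 3.** $S$ is *$(\delta,K)$-regular* if, for some $0<h\le\operatorname{diam}S$,
$$K^{-1}(r/h)^\delta\le|B_S(p,r)|\le K(r/h)^\delta$$
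for all $p\in S$ and $h\le r\le\operatorname{diam}S$. We say *δ-regular* when $K$ is a constant.

Treating the cases $r<h$ and $r\ge h$ separately shows that such a set has $c\le2^\delta K^2$ and $g_\delta\le K^2$.

**Random Samples.** Let $\mu$ be a compactly supported probability measure. Suppose that $\mu(B(x,r))=\Theta(r^\delta)$ for all $x$ in the support and all $r$ up to its diameter. An example is a density bounded above and below on a finite union of compact smooth δ-dimensional submanifolds.

Let $S$ be an independent sample from $\mu$. Apply Chernoff bounds at the $N$ centers and the $O(\log N)$ dyadic radii above $N^{-1/\delta}$. With probability at least $1-1/N$, all the balls satisfy
$$|B_S(p,r)|=O(\log N+Nr^\delta),\qquad Nr^\delta=O(\log N+|B_S(p,r)|).$$
It follows that $g_\delta=O(\log N)$.

**Intuition for the Threshold.** Consider two clusters of width $R$ that face each other across a gap of comparable size. Their nearly closest pairs cross a $(d-1)$-dimensional window. At unit resolution, we will see that only $O(1)$ essentially different such pairs cross each unit cell of the window. So there are $O(R^{d-1})$ candidates, while the clusters contain about $R^\delta$ points. When $\delta\ge d-1$, the points pay for the candidates. When $\delta<d-1$, a point can take part in many candidates, and there is room to encode an incidence problem.

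## 4. SECOND-ORDER DUAL-TREE ALGORITHM

We work on a real RAM and allow equal distances.

**The Tree.** Enclose $S$ in a smallest axis-parallel cube, and repeatedly split every nonempty cube into $2^d$ equal cubes. The nonempty cubes after $i$ splits are the *nodes* of level $i$. Their *radius* $\rho_i$ is half their diagonal. We identify a node with the set of points in it. Two nodes of level $i$ are *far* if their centers are at least $20\rho_i$ apart, and *near* otherwise. We write $\operatorname{dist}(P,Q)$ for the least distance between a point of $P$ and a point of $Q$.

**The Pruning Bound.** For nodes of radius $\rho$ at distance $R$, bounding balls determine $\operatorname{dist}(P,Q)^2$ up to an error of order $R\rho$. One scan of the two nodes reduces this error to order $\rho^2$. If $P$ and $Q$ have centers $p$ and $q$, define
$$\Lambda(P,Q)=\min_{a\in P}|a-q|^2+\min_{b\in Q}|b-p|^2-|p-q|^2 .$$
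This takes $O(|P|+|Q|)$ time to compute.

**Lemma 4.1.** *For nodes of radius $\rho$, we have $|\Lambda(P,Q)-\operatorname{dist}(P,Q)^2|\le2\rho^2$.*

*Proof.* Any four points satisfy
$$|a-q|^2+|p-b|^2-|a-b|^2-|p-q|^2=2\langle a-p,\,b-q\rangle. \tag{1}$$
For $a\in P$ and $b\in Q$, the right side has absolute value at most $2\rho^2$. Now minimize over $a$ and $b$. ∎

**New Algorithm.** The only parameter is a leaf size $k\ge1$.

```
Algorithm 1  SecondOrderMST(S, k)
  build the tree down to the first level H where all nodes have ≤ k points
  E ← ∅;  Near(0) ← {(root, root)}
  for i = 1, ..., H:
      for each (A', B') in Near(i−1), child A of A', child B of B':
          if A and B are far:  add ClosestPair(A, B) to E
          else:                add (A, B) to Near(i)
  for each (A, B) in Near(H):  add all edges between A and B to E
  return a minimum spanning tree of the graph (S, E)

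Algorithm 2  ClosestPair(A, B)
  F ← {(A, B)}
  while some node occurring in F has more than k points:
      replace each pair in F by all pairs of its children, of radius ρ
      Λmin ← the least value of Λ(P, Q) over (P, Q) in F
      delete from F all (P, Q) with Λ(P, Q) > Λmin + 4ρ²
  return a closest pair of points in the pairs of F, by brute force
```

**Theorem 4.2.** *For every $S$ and $k$, Algorithm 2 returns a closest pair of $A\times B$, and Algorithm 1 returns an exact EMST.*

*Proof.* Let $\sigma=\operatorname{dist}(A,B)$. Lemma 4.1 gives $\Lambda_{\min}\ge\sigma^2-2\rho^2$. A pair of nodes containing a closest pair has $\Lambda\le\sigma^2+2\rho^2$, so it is never deleted. This proves the first claim.

For the second, we show by induction on $|p-q|$ that any $p,q\in S$ are joined in $E$ by a path whose edges have length at most $|p-q|$. Either $pq\in E$, or $(p,q)\in A\times B$ for some call ClosestPair$(A,B)$. Suppose that call returns $(a,b)$. Then $|a-b|\le|p-q|$. Since $A$ and $B$ are far, $|p-a|$ and $|b-q|$ are strictly less than $|p-q|$, and the induction hypothesis completes the path.

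Thus, at every length threshold, $(S,E)$ and the complete graph have the same components. Their minimum spanning trees therefore have the same weight. ∎

## 5. RUNTIME ANALYSIS

Define
$$\Phi(n)=\begin{cases}n&\text{if }\delta>d-1,\\ n\log 2n&\text{if }\delta=d-1,\\ n^{(d-1)/\delta}&\text{if }\delta<d-1.\end{cases}$$

**Theorem 5.1.** *Let $S\subset\mathbb R^d$ have $N$ points, and let $k\ge g_\delta$. Then Algorithm 1 takes $O(k^2\,\Phi(N)\log N)$ time, where the constant depends only on $d$ and $\delta$.*

*Proof.* Apply Definition 2 with $R=\operatorname{diam}S$. Once $2^i\ge\sqrt d$, a node of level $i$ has at most $g_\delta\max\{1,(\sqrt d\,2^{-i})^\delta N\}$ points. Hence $H=O(\log N)$, and the tree is built in $O(N\log N)$ time.

Each node is near $O(1)$ others, so it occurs in $O(1)$ of the pairs examined by Algorithm 1. Therefore $|E|=O(N\log N+kN)$. The last line takes $O(|E|+N\log N)$ time [15].

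For a call on nodes $A,B$ of level $i$, put
$$n_{AB}=\max_{p\in A\cup B}|B_S(p,2\rho_i)|.$$
Theorem 5.3 below bounds the cost of the call by $O(k^2\Phi(n_{AB}))$. A point of $S$ lies within $2\rho_i$ of $A\cup B$ for only $O(1)$ calls of level $i$. So the numbers $n_{AB}$ of one level sum to $O(N)$. Since $\Phi(n)/n$ is nondecreasing, each level costs $O(k^2\Phi(N))$. ∎

It remains to analyze a single call. The main step holds for arbitrary point sets.

**Lemma 5.2. (Width Bound)** *After $j$ iterations of Algorithm 2 on a far pair, $|F|=O(2^{j(d-1)})$.*

*Proof.* Assume $j\ge1$. Let $A$ and $B$ have level $i$, and put $\rho=2^{-j}\rho_i$ and $\sigma=\operatorname{dist}(A,B)$. Call $(a,b)\in A\times B$ *tight* if $|a-b|^2\le\sigma^2+8\rho^2$. Every surviving pair of nodes contains a tight pair, because
$$\operatorname{dist}(P,Q)^2\le\Lambda_{\min}+6\rho^2\le\sigma^2+8\rho^2 .$$
Take two tight pairs $(a,b)$ and $(a',b')$, and put $x=a'-a$ and $y=b'-b$.

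*Exchanging partners.* Both $|a-b'|$ and $|a'-b|$ are at least $\sigma$. Identity (1) then gives $\langle x,y\rangle\ge-8\rho^2$. Hence $|x|^2+|y|^2\le|x+y|^2+16\rho^2$, and
$$(|x|+|y|)/\sqrt2\le|x+y|+4\rho. \tag{2}$$

*Motion along the axis.* Write the vector from the center of $A$ to the center of $B$ as $\Delta e$, where $|e|=1$ and $\Delta\ge20\rho_i$. Then
$$2\big\langle x,\ b-\tfrac{a+a'}2\big\rangle=|a-b|^2-|a'-b|^2\le8\rho^2 .$$
The vector $b-\frac{a+a'}2$ is within $2\rho_i\le\Delta/10$ of $\Delta e$. So $\langle x,e\rangle\le|x|/10+\rho$. Exchanging the two tight pairs gives the same bound for $-\langle x,e\rangle$. The same argument gives $|\langle y,e\rangle|\le|y|/10+\rho$.

*Counting.* Let $\pi$ be the orthogonal projection onto $e^\perp$. The last two bounds give
$$|x+y|\le|\pi(x+y)|+(|x|+|y|)/10+2\rho .$$
Combining this with (2) yields
$$|x|+|y|\le2|\pi(x+y)|+12\rho. \tag{3}$$
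All the points $\pi(a+b)$ lie in a $(d-1)$-dimensional ball of radius $2\rho_i$. Cover this ball by $O(2^{j(d-1)})$ sets of diameter $\rho$. By (3), tight pairs that project into the same set have their corresponding endpoints within $14\rho$ of each other. They therefore lie in $O(1)$ pairs of nodes of radius $\rho$. ∎

**Theorem 5.3.** *Under the assumptions of Theorem 5.1, ClosestPair$(A,B)$ takes $O(k^2\Phi(n_{AB}))$ time.*

*Proof.* Write $n=n_{AB}$. Since $A$ and $B$ are far, $2\rho_i\le\operatorname{diam}S$. By Definition 2, a node $j$ levels below $A$ or $B$ has at most $k\max\{1,2^{-j\delta}n\}$ points. The loop therefore ends after at most $J=\lceil(\log_2n)/\delta\rceil$ iterations.

An iteration costs $O(|P|+|Q|)$ for each pair $(P,Q)$ that it splits. By Lemma 5.2, the iterations and the final brute-force search cost
$$O\Big(\sum_{0\le j<J}2^{j(d-1)}\cdot k\,2^{-j\delta}n\ +\ k^2\,2^{J(d-1)}\Big)=O(k^2\Phi(n)).\qquad∎$$

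If $g_\delta$ is unknown, we can try $k=1,2,4,\dots$ and abandon each run that exceeds its time bound. For δ-regular sets, $k$ is a constant, which gives the bounds stated in the introduction. For the random samples of Section 3 with $\delta\ge d-1$, the time is $O(N\log^4N)$ with high probability.

## 6. LOWER BOUNDS

**Hypotheses.** An instance of Hopcroft$(C)$ consists of $n$ points and $n$ lines in the plane, with integer coordinates and coefficients of absolute value at most $n^C$. The task is to decide whether some point lies on some line. This takes $O(n^{4/3})$ time [6]. Both hypotheses below refer to bounded-error randomized algorithms.

> **Hypothesis H.** For every $\varepsilon>0$ there is a $C$ such that Hopcroft$(C)$ cannot be solved in $O(n^{4/3-\varepsilon})$ time.

> **Hypothesis BH (batch).** There are $C$ and $\varepsilon>0$ such that, for every constant $L$, no algorithm decides in $O(n^{L+1+\varepsilon})$ time whether at least one of $n^L$ given instances of Hopcroft$(C)$ has an incidence.

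H is the usual conjecture, stated for integer inputs. BH is our own formulation. It asks only for some exponent above 1, but requires that exponent to survive amortization. We know of no implication between the two.

**Conventions.** The shortest red–blue edge of an EMST is a closest red–blue pair. It therefore suffices to encode incidences in the BCP distance of a colored set. All our constructions have slack $n^{-O(1)}$, so coordinates can be computed and rounded to $O(\log n)$ bits. The reductions thus apply on both the word RAM and the real RAM. We take $n$ large, and $\tilde O$ hides logarithmic factors.

**Lemma 6.1. (Normal Form)** *In $\tilde O(n)$ time, an instance of Hopcroft$(C)$ can be converted into at most $n$ red items $(u,\alpha)$ and at most $n$ blue items $(v,\beta)$, one for each distinct point or line. For some $n\le\lambda\le n^{O(1)}$ that depends only on $n$ and $C$:*

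1. *the labels $u,v$ lie in $[0,\lambda]$ and are pairwise at least 1 apart;*
2. *$|\alpha|,|\beta|\le\lambda^2$;*
3. *the quantity $\mathcal E=\alpha+\beta+uv$ is zero for incident pairs, and $|\mathcal E|\ge1$ for all other pairs.*

*Proof.* Use homogeneous integer coordinates, so that incidence means $\langle p,l\rangle=0$, and remove duplicates. Put
$$P(t)=p_0+p_1t+p_2t^2,\qquad Q(t)=l_2-2l_1t+l_0t^2 .$$
Then $PQ''-P'Q'+P''Q=2\langle p,l\rangle$ identically. Evaluate
$$u=P'/P,\qquad \alpha=P''/P,\qquad v=-Q'/Q,\qquad \beta=Q''/Q$$
at an integer $T$. This gives $\mathcal E=2\langle p,l\rangle/(P(T)Q(T))$.

The polynomials $P$ and $Q$ are nonzero. So are the Wronskians $P_1'P_2-P_1P_2'$ of distinct points, and those of distinct lines. All have integer coefficients of size $n^{O(1)}$, so a fixed $T=n^{O(1)}$ exceeds all their real roots. The items are then well defined, and labels of the same color are distinct.

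Nonzero label differences and nonzero values of $|\mathcal E|$ are at least $n^{-O(1)}$. To make them at least 1, multiply the labels by a factor $n^{O(1)}$, and multiply $\alpha$ and $\beta$ by its square. Finally, the *shift*
$$(u,\alpha)\mapsto(u+u_0,\ \alpha-uv_0),\qquad(v,\beta)\mapsto(v+v_0,\ \beta-u_0(v+v_0)) \tag{4}$$
preserves $\mathcal E$. Use it to move the red and blue labels into nonnegative ranges at distance at least 1. ∎

**Four Dimensions.** Linearizing $\mathcal E^2$ requires a coordinate for each of its four mixed terms, and one more for the unmixed terms. We save a coordinate by letting the Euclidean distance itself supply the term $u^2v^2$.

**Lemma 6.2. (Embedding)** *Let $1\le r\le R/2$, $|u|,|v|\le r$ and $|\alpha|,|\beta|\le r^2$. Put $z(t)=R-\sqrt{R^2-t^2}$ and*
$$a=\Big(u,\ -\frac{\alpha u}{2R^2},\ \frac{\alpha}{\sqrt2R},\ z(u)\Big),\qquad b=\Big(-\frac{\beta v}{2R^2},\ v,\ -\frac{\beta}{\sqrt2R},\ R-z(v)\Big).$$
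*Then*
$$|a-b|^2=R^2+\frac{(\alpha+\beta+uv)^2}{2R^2}+O(r^6/R^4).$$

*Proof.* We have $z(t)^2-2Rz(t)=-t^2$ and $z(t)=t^2/(2R)+O(t^4/R^3)$. In particular, $(R-z(u)-z(v))^2=R^2-u^2-v^2+2z(u)z(v)$. Up to $O(r^6/R^4)$, the four squared coordinate differences are therefore
$$u^2+\frac{\beta uv}{R^2},\qquad v^2+\frac{\alpha uv}{R^2},\qquad\frac{(\alpha+\beta)^2}{2R^2},\qquad R^2-u^2-v^2+\frac{u^2v^2}{2R^2}.$$
Adding them proves the claim. ∎

Suppose that $R\ge r^6$ with $r$ large, and that property 3 of Lemma 6.1 holds. Then
$$\text{the pair is incident}\iff|a-b|^2<R^2+1/(4R^2). \tag{5}$$

**Theorem 6.3.** *For all $C$ and $\varepsilon>0$ there is a constant $c$ with the following property. Hopcroft$(C)$ reduces deterministically, in $O(n^{1+\varepsilon})$ time, to the EMST of one set of $O(n^{1+\varepsilon})$ points in $\mathbb R^4$ with expansion constant at most $c$. Hence, under H, there is no EMST algorithm in $\mathbb R^4$ with running time $f(c)N^{4/3-\varepsilon'}$, for any function $f$ and any $\varepsilon'>0$.*

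To control the expansion constant, we need one more lemma.

**Lemma 6.4. (Padding)** *Fix $0<\eta<1$. Let $U\subset[0,\lambda]$ consist of $m\ge2$ numbers that are pairwise at least 1 apart. In $\tilde O(m\lambda^\eta)$ time we can find a set $V$ with $U\subseteq V\subset[0,\lambda]$ that has size $O(m\lambda^\eta)$, minimum gap $\Omega(1/m)$ and expansion constant $O(1)$. The constants depend only on $\eta$.*

*Proof.* On $[0,\lambda]$ define the step function
$$w(x)=\sum_{t\in U}\ \sum_{j=0}^{\lceil\log_2\lambda\rceil}2^{\lfloor j\eta\rfloor-j}\,\mathbf 1\big[|x-t|\le2^j\big]=\Theta\Big(\sum_{t\in U}(1+|x-t|)^{\eta-1}\Big),$$
and put $G(x)=\int_0^xw$. Since $w\ge1$ within distance 1 of $U$, the set $G(U)$ is 1-separated. Extend it to a maximal 1-separated subset of $[0,G(\lambda)]$, and let $V$ be the preimage of that subset. One sweep over the steps of $w$ computes $V$. The size and gap bounds follow from $G(\lambda)=O(m\lambda^\eta)$ and $w=O(m)$.

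For $x\in V$ and $0<\rho\le2\lambda$, let $I=[x-\rho,x+\rho]\cap[0,\lambda]$. Separation and maximality give $|V\cap I|=\Theta(1+\int_Iw)$. Integrating each term of $w$ gives
$$\int_Iw=\Theta\Big(\rho\sum_{t\in U}(1+|x-t|+\rho)^{\eta-1}\Big).$$
Doubling $\rho$ multiplies the expression in parentheses by at most 2. ∎

*Proof of Theorem 6.3.* Apply Lemma 6.1. Then apply Lemma 6.4 to the set of all labels, with $\eta$ so small that $\lambda^\eta\le n^{\varepsilon/2}$. Let $s=\Theta(1/n)$ be a lower bound on the gaps of $V$. Embed the items by Lemma 6.2 with $r=\lambda$ and $R=\lambda^6$.

For each $t\in V$ that is not a red label, add the red point $(t,0,0,-s/20)$. For each $t\in V$ that is not a blue label, add the blue point $(0,t,0,R+s/20)$. Since $\lambda^2/R=o(s)$, a red–blue pair that involves an added point has length at least $R+s/40$. By (5), the BCP distance decides the instance.

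Each color class is obtained from an isometric copy of $V$ by moving every point by at most $s/10$. This changes distances by a factor between $4/5$ and $6/5$, so each class has bounded expansion constant. The two classes have equal size and diameter at most $2\lambda$, and they are at distance more than $R/2$. So if a doubled ball meets the other class, the original ball already contains half of all the points. The union thus has bounded expansion constant. ∎

At the linking length given by (5), this set has one friends-of-friends cluster if there is an incidence, and two otherwise. The lower bound therefore holds already for a single level of the clustering.

**The Threshold.** We now turn to regular sets whose dimension may be arbitrarily close to $d-1$.

**Theorem 6.5.** *Let $d\ge4$ and $1\le\delta<d-1$, and put $\gamma=\min\{1,\,d-1-\delta\}$. There is a constant $K$ such that the following hold for the EMST of $(\delta,K)$-regular sets in $\mathbb R^d$.*

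*(a) Under BH, there is an $\varepsilon>0$ for which it cannot be computed in $O(N^{1+\varepsilon})$ time.*

*(b) If $d\ge8$, then under H it cannot be computed in $O(N^{1+\varepsilon})$ time for any $\varepsilon<\gamma/(18\delta)$.*

The proof packs many small instances into one regular set. Write a point of $\mathbb R^d$ as a horizontal part in $\mathbb R^{d-1}$ followed by a height. A *needle pair* consists of red points $a$ with labels $u\in[0,r]$ and blue points $b$ with labels $v\in[0,r]$, of the form
$$a=\Big(ue_1+O\big(\tfrac{r^2}R\big),\ \tfrac{u^2}{2R}+O\big(\tfrac{r^3}{R^2}\big)\Big),\qquad b=\Big(ve_2+O\big(\tfrac{r^2}R\big),\ R-\tfrac{v^2}{2R}+O\big(\tfrac{r^3}{R^2}\big)\Big). \tag{6}$$
The implied constants are absolute. After inserting zero coordinates, Lemma 6.2 produces needle pairs for every $d\ge4$.

**Lemma 6.6. (Packing)** *Let $d,\delta,\gamma$ be as in Theorem 6.5. Let $D$ be a large power of two, and put $R=D^6$ and $N=R^\delta$. There are a power of two $r=\Theta(D^\gamma)$ and a family of $\Theta(N/r)$ bins with the following property.*

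*Suppose that each bin receives at most $r$ needle pairs, and that labels of the same color within a bin are pairwise at least 1 apart. Then in $\tilde O(N)$ time we can build a colored $(\delta,K)$-regular set of $\Theta(N)$ points, where $K=K(d,\delta)$, such that:*

1. *the set contains a congruent copy of each needle pair;*
2. *every red–blue pair not contained in one copy has squared length at least $R^2+1/(8r^2)$.*

*Proof.* *Cantor sets.* Let $\theta\in[0,1]$ and let $T$ be a power of two. Let $Z_\theta(T)$ be the set of integers in $[0,T)$ whose binary digit in position $i\ge0$ is zero whenever $\lfloor(i+1)\theta\rfloor=\lfloor i\theta\rfloor$. A dyadic interval of length $2^j\le T$ that meets this set contains exactly $2^{\lfloor j\theta\rfloor}$ of its points. So each of its points has $\Theta(\rho^\theta)$ of its points within distance $\rho$, for $1\le\rho\le T$. Put
$$Z=Z_{1-\gamma}(D)=\{z_0<\dots<z_{M-1}\},\qquad r=\frac D{2M},\qquad W=Z_{(\delta-2+\gamma)/(d-3)}(D)^{\,d-3}.$$
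The set $\{0,\dots,D-1\}\times Z\times W$ is δ-regular, since the dimensions of its factors sum to $\delta$.

*One block.* A block has one bin for each triple $(i,j,w)$ with $0\le i,j<M$ and $w\in W$. This gives $\Theta(D^\delta/r)$ bins. For the needle pair numbered $\ell\in\{0,\dots,r-1\}$ in such a bin, let $w_\ell$ be $w$ with $\ell/(2r)$ added to its first coordinate. Assign to its labels $u$ and $v$ the horizontal positions
$$x=(2ir+u,\ z_j,\ w_\ell),\qquad y=(z_i,\ 2jr+v,\ w_\ell).$$

We now choose heights that keep different needle pairs apart. Let $\varphi$ be the continuous convex function with $\varphi(0)=0$ and slope $z_i$ on $[2ir-r/2,\ 2ir+3r/2]$. Put $\psi(z_i)=2irz_i-\varphi(2ir)$ and
$$\Gamma(t,z_i)=\varphi(t)+\psi(z_i)-tz_i=\int_{2ir}^t(\varphi'-z_i).$$
Let $t\in[2i'r,\ 2i'r+r]$. Then $\Gamma(t,z_i)=0$ if $i'=i$. Otherwise $\Gamma(t,z_i)\ge r/2$, because the slopes are increasing integers.

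Write $\bar x$ for the last $d-3$ coordinates of $x$. Define
$$f(x)=2\varphi(x_1)+2\psi(x_2)+|\bar x|^2,\qquad f^*(y)=2\psi(y_1)+2\varphi(y_2)+|\bar y|^2,$$
and define the *ideal points*
$$\hat a(x)=\Big(x,\ \frac{|x|^2-f(x)}{2R}\Big),\qquad\hat b(y)=\Big(y,\ R-\frac{|y|^2-f^*(y)}{2R}\Big).$$
Both numerators are $O(D^2)$. Therefore
$$|\hat a(x)-\hat b(y)|^2=R^2+f(x)+f^*(y)-2\langle x,y\rangle+O(D^4/R^2),$$
where
$$f(x)+f^*(y)-2\langle x,y\rangle=2\Gamma(x_1,y_1)+2\Gamma(y_2,x_2)+|\bar x-\bar y|^2. \tag{7}$$
The right side of (7) is zero if $x$ and $y$ belong to the same needle pair. Otherwise it is at least $1/(4r^2)$: its three terms detect a difference in $i$, in $j$, and in $(w,\ell)$, respectively.

*Placing the copies.* Fix a needle pair. Let $x^0$ and $y^0$ be its positions for $u=v=0$. Let $\tau$ be the height of $\hat a(x^0)$, and put $\omega=(y^0-x^0)/R$, so that $|\omega|=O(D/R)$. We have
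$$f(x^0+ue_1)=f(x^0)+2uy^0_1,\qquad f^*(y^0+ve_2)=f^*(y^0)+2vx^0_2,$$
and $f(x^0)+f^*(y^0)=2\langle x^0,y^0\rangle$. So the ideal red and blue points of this needle pair have heights
$$\tau+\frac{u^2}{2R}-u\omega_1\qquad\text{and}\qquad\tau+R-\frac{R|\omega|^2}2-\frac{v^2}{2R}-v\omega_2. \tag{8}$$

Consider the rotation, in the plane spanned by the vertical direction and $\omega$, that takes $(0,1)$ to $(\omega,\sqrt{1-|\omega|^2})$. It acts as
$$(p,t)\mapsto\big(p+t\omega+O(|\omega|^2|p|),\ \ t\sqrt{1-|\omega|^2}-\langle\omega,p\rangle\big).$$
Apply this rotation to the needle pair, and then translate by $\hat a(x^0)$. Substitute (6) and compare with (8). Each point lands within $O(D^2/R)$ of its ideal point horizontally, and within $O(D^3/R^2)$ vertically.

Inside a block, red–blue differences are $O(D)$ horizontally and $O(R)$ vertically. Squared distances thus differ from the ideal ones by $O(D^3/R)=O(D^{-3})$. This is $o(1/r^2)$, so property 2 holds inside a block.

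*Filler points.* Add red points at height $-1$ over $\{0,\dots,D-1\}\times Z\times W$. Add blue points at height $R+1$ over $Z\times\{0,\dots,D-1\}\times W$. A red–blue pair that involves a filler point has length at least $R+1/2$.

*All blocks.* Place one block at each horizontal offset in $C_0D\cdot Z_{\delta/(d-1)}(R/D)^{d-1}$, where $C_0$ is a large constant. There are $\Theta((R/D)^\delta)$ blocks, and hence $\Theta(N/r)$ bins. Consider a red point and a blue point in different blocks. Their horizontal distance is at least $(C_0-2)D$, and their squared vertical distance is at least $R^2-O(D^2)$. Property 2 follows when $C_0$ is large enough.

*Regularity.* For $1\le\rho\le R$, each filler point has $\Theta(\rho^\delta)$ filler points of its own color within distance $\rho$. Every other point is within distance $O(1)$ of a filler point. A unit ball meets the copies from $O(1)$ bins, and it contains $O(1)$ points from each because their labels are separated. The whole set has $\Theta(N)$ points and diameter $\Theta(R)$. It is therefore regular with $h=1$. ∎

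*Proof of Theorem 6.5(a).* Take $C$ from BH, and put all the instances in normal form. Choose the least $D$ for which $r\ge40\lambda$. Then $N\le n^L$ for an integer $L$ that depends only on $C,d,\delta$. We show how to process $n^L$ instances.

Put $\lfloor r/(20n)\rfloor$ instances in each bin. Shift each instance by (4), with $u_0$ and $v_0$ drawn independently and uniformly from $\{1,\dots,r/2\}$. Afterwards the labels lie in $[0,r]$, and $|\alpha|,|\beta|\le r^2$. Delete every item whose label is at distance less than 1 from another label of the same color in its bin.

Two items from different instances collide with probability at most $4/r$. So a given item is deleted with probability at most $1/5$, and a given incident pair survives with probability at least $3/5$.

Embed the remaining items by Lemma 6.2 and apply Lemma 6.6. By (5) and property 2, one EMST computation decides whether any incident pair has survived. There are no false positives, and two independent trials give error probability below $1/3$.

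Each EMST computation handles $\Theta(N/n)$ instances. If it takes $O(N^{1+\varepsilon})$ time, the total time is $\tilde O(n^{L+1}N^\varepsilon)=\tilde O(n^{L+1+L\varepsilon})$. For small $\varepsilon$ this contradicts BH. ∎

*Proof of Theorem 6.5(b).* In eight dimensions there is an exact embedding whose labels can be chosen freely. Rescale the normal form so that its items $(s,\alpha)$ and $(t,\beta)$ have all entries in $[-1,1]$. A nonzero value of $\mathcal E=\alpha+\beta+st$ then has $|\mathcal E|\ge\lambda^{-2}$. Put
$$\xi=-(\alpha,\ \alpha s,\ s,\ s^2),\qquad\zeta=(\beta,\ t,\ \beta t,\ t^2/2),$$
so that $\mathcal E^2=\alpha^2+\beta^2-2\langle\xi,\zeta\rangle$. For any labels $u,v\in[0,r]$, define
$$a=\Big(u,\ \sqrt{\tfrac{R^2}2-u^2+\tfrac{\alpha^2-|\xi|^2}{R^2}},\ 0,\ 0,\ \tfrac\xi R\Big),\qquad b=\Big(0,\ 0,\ v,\ \sqrt{\tfrac{R^2}2-v^2+\tfrac{\beta^2-|\zeta|^2}{R^2}},\ \tfrac\zeta R\Big).$$
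Then
$$|a-b|^2=R^2+\mathcal E^2/R^2. \tag{9}$$

We check that these points form a needle pair. Let $a_0$ and $b_0$ be the points obtained when all parameters are zero. Apply an isometry into $\mathbb R^d$ that takes $a_0$ to $0$, takes $b_0$ to $Re_d$, and takes the first and third coordinate directions to $e_1$ and $e_2$. Now $a=ue_1+O(r^2/R)$. By (9), $|a-Re_d|^2=R^2+\alpha^2/R^2$. Hence $2Ra_d=|a|^2-\alpha^2/R^2=u^2+O(r^3/R)$, as (6) requires. The blue points are handled symmetrically.

Given one instance of Hopcroft$(C)$, choose $D$ so that $N=\Theta(n)$. Then $r=\Theta(n^{\gamma/(6\delta)})$. We use the standard self-reduction by a primal cutting followed by a dual cutting ([7]; see [6, Section 2]). In $\tilde O(n^{4/3}/r^{1/3})$ time it either finds an incidence, or produces $O((n/r)^{4/3})$ subinstances that together contain all incidences. Each subinstance has at most $r$ points and $r$ lines.

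Give each subinstance its own bin, and label the items of each color $1,2,\dots$. By (9) and Lemma 6.6, $O((n/r)^{1/3})$ EMST computations decide the instance. If each takes $O(N^{1+\varepsilon})$ time, the total is $\tilde O(n^{4/3+\varepsilon-\gamma/(18\delta)})$. Neither this exponent nor $K$ depends on $C$. So $\varepsilon<\gamma/(18\delta)$ contradicts H. ∎

**The Exponent Below the Threshold.** Our last reduction shows that the exponent $(d-1)/\delta$ has the right form in high dimensions.

**Theorem 6.7.** *Suppose that BCP for $n$ points in $\mathbb Z^{d_0}$ with $O(\log n)$-bit coordinates has no $O(n^{2-2\varepsilon})$-time algorithm. Let $\delta$ be an integer with $1\le\delta<d-d_0-2$. Then the EMST of δ-regular sets in $\mathbb R^d$ cannot be computed in $O(N^e)$ time for any*
$$e<(1-\varepsilon)\min\{2,\ (d-d_0-2)/\delta\}.$$

*Proof.* We may assume $e\ge1$. Put $j=\min\{\delta,\ d-d_0-2-\delta\}$, $T=\lceil2n^{2/(\delta+j)}\rceil$ and $R=2jT$. Scale the BCP instance to diameter $1/2$. Split each color into groups of exactly $T^j$ points, repeating points if needed. There are at most $T^{\delta-j}$ pairs of a red group and a blue group. Assign one such pair to every $w\in[T]^{\delta-j}$, using each pair at least once.

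For each $w$, index its red points $\xi$ by $u\in[T]^j$ and its blue points $\zeta$ by $v\in[T]^j$. Map them to
$$a=(u,\sqrt{R^2-|u|^2},0,0,w,\xi),\qquad b=(0,0,v,\sqrt{R^2-|v|^2},w,\zeta).$$
This uses $\delta+j+d_0+2\le d$ coordinates. Each color class is a bi-Lipschitz image of the grid $[T]^\delta$, and the whole set has diameter $O(T)$. So the set is δ-regular.

A red–blue pair has squared length $2R^2+|w-w'|^2+|\xi-\zeta|^2$. A closest such pair therefore solves the original instance. Since $N=2T^\delta=O(n^{2\delta/(\delta+j)})$, the time is $\tilde O(n^{2e\delta/(\delta+j)})$. This exponent is less than $2-2\varepsilon$, a contradiction. ∎

Under SETH, the premise holds for every $\varepsilon>0$ with some $d_0=d_0(\varepsilon)$. This is the reduction of Saha, Xu and Ye [22], who state it for slowly growing dimension, run with a large constant number of blocks. Let $d\to\infty$ with $\delta/d\to\theta\in(0,1)$, and then let $\varepsilon\to0$. The lower bound tends to $\min\{2,1/\theta\}$, which matches Theorem 5.1 combined with the quadratic algorithm.

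## 7. CONCLUSION

For exact spanning trees, a lower bound on the growth of balls gives a guarantee that the expansion constant, conditionally, cannot. With a second-order pruning bound, a simple dual-tree algorithm takes near-linear time on all regular data of codimension at most one. Under H, bounded expansion does not lower the exponent in $\mathbb R^4$. This makes precise the contention of March, Ram and Gray that the expansion constant alone does not explain the cost of the problem.

Several questions remain. For $4\le d\le7$, the sharpness of the threshold rests on BH, and we do not know how to derive it from H. We have not classified regular sets with $\delta<1$. For fixed $d$ and $\delta<d-1$, our upper and lower exponents differ. Finally, our constants grow exponentially with $d$, and we have not tested the algorithm experimentally.

## REFERENCES

[1] P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.* 6, 1991.

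[2] N. Amenta, D. Attali, O. Devillers. Complexity of Delaunay triangulation for points on lower-dimensional polyhedra. *SODA*, 2007.

[3] S. Arya, D. M. Mount. A fast and simple algorithm for computing approximate Euclidean minimum spanning trees. *SODA*, 2016.

[4] P. B. Callahan, S. R. Kosaraju. Faster algorithms for some geometric graph problems in higher dimensions. *SODA*, 1993.

[5] E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.* 7, 2009.

[6] T. M. Chan, D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022; arXiv:2111.03744.

[7] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9, 1993.

[8] K. Cheng, G. Mo, H. Ding. Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.

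[9] K. L. Clarkson. An algorithm for geometric minimum spanning trees requiring nearly linear expected time. *Algorithmica* 4, 1989.

[10] R. A. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. *Discrete Comput. Geom.* 6, 1991.

[11] Y. Elkin, V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. arXiv:2208.09447, 2022.

[12] J. Erickson. On the relative complexities of some geometric problems. *CCCG*, 1995.

[13] J. Erickson. New lower bounds for Hopcroft's problem. *Discrete Comput. Geom.* 16, 1996.

[14] J. Erickson. Dense point sets have sparse Delaunay triangulations. *Discrete Comput. Geom.* 33, 2005.

[15] M. L. Fredman, R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34, 1987.

[16] J. Gan, Y. Tao. DBSCAN revisited: mis-claim, un-fixability, and approximation. *SIGMOD*, 2015.

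[17] A. G. Gray, A. W. Moore. "N-body" problems in statistical learning. *NIPS*, 2000.

[18] J. Höckendorff, F. Hommelsheim, C. Sohler, D. Yue. Tight bounds for (1+ε)-approximation for minimum spanning trees in doubling metrics. arXiv:2607.13284, 2026.

[19] D. R. Karger, M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.

[20] W. B. March, P. Ram, A. G. Gray. Fast Euclidean minimum spanning tree: algorithm, analysis, and applications. *KDD*, 2010.

[21] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[22] B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[23] M. I. Shamos, D. Hoey. Closest-point problems. *FOCS*, 1975.

[24] A. Sidiropoulos, K. Singhal, V. Sridhar. Fractal dimension and lower bounds for geometric problems. arXiv:1712.04595, 2017.

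[25] A. L. Vol'berg, S. V. Konyagin. On measures with the doubling condition. *Math. USSR-Izv.* 30, 1988.
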